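\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand\E{\mathbb E}
\newcommand\R{\mathbb R}
\newcommand\ON{V^{\rm ON}}
\newcommand\FL{V^{\rm FL}}
\newcommand\Rew{\mathit{Rew}}
\newcommand\cG{\mathcal G}
\newcommand\cJ{\mathcal J}
\newcommand\cY{\mathcal Y}
\newcommand\cD{\mathcal D}
\newcommand\bc{\bm c}
\newcommand\bC{\bm C}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Contextual Decision-Making with Knapsacks\\ Beyond Non-Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

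\begin{document}
\maketitle

\begin{abstract}
We study an agent who serves random requests from limited resources. Rewards and consumption depend on an external factor that is seen only after a non-null action, and all distributions are unknown. Chen et al.\ proved that when the fluid LP has a unique and non-degenerate solution, re-solving has $O(1)$ regret with full feedback and $O(\log T)$ regret with partial feedback. We give an algorithm whose regret against the optimal online strategy is $O(1)$, with partial feedback, on a much larger class. With one resource the class contains every instance, and one constant serves all horizons and all budget rates bounded away from zero. With several resources, two conditions on the covariance of consumption replace uniqueness and non-degeneracy. They hold, for example, if each non-null action has a non-singular covariance and either the primal optimum is unique or the dual optimal set has dimension at most one. We also determine the online optimum up to $O(1)$: it is the fluid optimum minus $\sqrt T$ times a Gaussian width of the dual optimal set. The main tool is a Gaussian comparison for the largest coordinate of a martingale, with constant error.
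\end{abstract}

\section{Introduction}

Contextual decision-making with knapsacks (CDMK) models an agent who spends $n$ limited resources over $T$ rounds. Round $t$ opens with a random request $\theta_t$ of one of $k$ types. The agent answers with an action $a_t$. Only then does a random external factor $\gamma_t$ determine the reward $r(\theta_t,a_t,\gamma_t)$ and the consumption $\bc(\theta_t,a_t,\gamma_t)$. Neither distribution is known in advance.

The main theorem of Chen et al.~\cite[Theorem 3.1]{source} assumes that the fluid linear program (LP) has a unique, non-degenerate solution and that every $\gamma_t$ is revealed. It bounds the regret of re-solving by $O((n^2+k)/D^2)$, where $D$ measures the stability of the optimal basis. Without that assumption their guarantee is $\widetilde O(\sqrt T)$. Two simple situations show what is left out.

\begin{example}[Bidding with one budget]\label{ex:bid}
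An advertiser sees one of finitely many values and submits one of finitely many bids. The highest rival bid is the external factor. The fluid value is piecewise linear in the budget, and the LP is degenerate at each kink. Near a kink, $D$ is small and the bound above is large.
\end{example}

\begin{example}[Two carriers]\label{ex:carriers}
A shipper with budget $T/2$ earns $1$ per parcel sent. One carrier charges $1/2$. The other charges $0$ or $1$ with equal probability. The fluid LP cannot tell them apart, yet always using the first earns $T$, and always using the second earns $T-\Theta(\sqrt T)$.
\end{example}

On degenerate instances the fluid optimum $\FL$ can exceed the online optimum $\ON$ by $\Omega(\sqrt T)$ \cite{vb,source}, so constant regret must be sought against $\ON$ itself. Can a learner attain it? What is $\ON$, to constant precision? We answer both questions for every single-resource instance and for a broad class of multi-resource instances.

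\subsection{Our Contributions}

\paragraph{An $O(1)$ regret without uniqueness or non-degeneracy.}
Theorem~\ref{thm:main} proves constant regret under two covariance conditions, which allow several primal and several dual optima at once. Both conditions follow from the assumption of \cite{source}. The theorem needs only partial feedback, and the external factor may have any distribution. It also gives the expansion $\ON=\FL-g\sqrt T+O(1)$ with an explicit $g$. Under the assumption of \cite{source} we have $g=0$, so their partial-feedback bound against $\FL$ improves from $O(\log T)$ to $O(1)$.

\paragraph{No regularity assumption for a single resource.}
For $n=1$, Theorem~\ref{thm:single} covers every instance. Its constant is uniform over budget rates in $[\rho_0,1]$, so it does not grow near the kinks of Example~\ref{ex:bid}.

\paragraph{Guarantees when the conditions fail.}
The first condition alone gives $O(T^{1/4})$ regret, and it holds whenever the fluid optimum is unique. On the remaining instances we prove only $O(\sqrt T)$ (Theorem~\ref{thm:worst}). Table~\ref{tab} collects the results.

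\begin{table}[t]
\centering\small
\caption{Bounds on the regret against $\ON$. Instance-dependent constants are omitted.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
& \cite{source}, full feedback & \cite{source}, partial feedback & This work, partial feedback\\
\midrule
Unique, non-degenerate LP & $O(1)$ & $O(\log T)$ & $O(1)$\\
One resource, any LP & $O(\sqrt{T\log T})$ & $O(\sqrt T\log T)$ & $O(1)$\\
Assumptions \ref{as:aligned} and \ref{as:hidden} & $O(\sqrt{T\log T})$ & $O(\sqrt T\log T)$ & $O(1)$\\
Assumption \ref{as:aligned} & $O(\sqrt{T\log T})$ & $O(\sqrt T\log T)$ & $O(T^{1/4})$\\
Any instance & $O(\sqrt{T\log T})$ & $O(\sqrt T\log T)$ & $O(\sqrt T)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Learning with knapsacks.}
With bandit feedback, $\widetilde O(\sqrt T)$ regret is known for linear contextual models \cite{ad}, and polylogarithmic regret under further structure \cite{fj,ss}. Recently Xu~\cite{xu} obtained $O(\log^3T)$ for known consumption and a unique, positive dual optimum. We use the more informative feedback model of \cite{source}.

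\paragraph{Re-solving under degeneracy.}
Constant regret for non-degenerate LPs is due to Jasin and Kumar~\cite{jk}, and to Chen, Li and Ye~\cite{cly} for unknown arrival rates. Plain re-solving can lose $\Omega(\sqrt T)$ under degeneracy \cite{bw}. When consumption is known before acting, rounding the LP solution restores constant regret \cite{ag,bw,vb}, also with unknown arrival rates \cite{air,lz}. We use such rounding, and we use the compensated coupling of Vera and Banerjee~\cite{vb}. Vera, Banerjee and Gurvich~\cite{vbg} extend that approach to structured pricing and probing problems.

The closest work is by Li, Wang and Zhang~\cite{mnl}, on assortments under a known multinomial logit (MNL) model. They show that tied LP solutions can differ in revenue by order $\sqrt T$ through their variances. They obtain constant regret by breaking ties toward more sales and comparing with a Gaussian-smoothed benchmark. Variance-reducing tie-breaks and a Gaussian benchmark with constant error thus appear there first. Our results concern general consumption laws, with contexts, and the right tie-break has to be learned. MNL instances satisfy our conditions (Proposition~\ref{prop:cover}). We do not recover the compact LPs of \cite{mnl}, or its uniformity over all inventory vectors. For restless bandits with a unique fluid optimum, Yan, Wang and Ying~\cite{ywy} use a Gaussian correction to obtain a polylogarithmic total gap.

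\paragraph{Martingale limit theorems.}
Our comparison lemma uses Lindeberg's method, smoothing by the covariance still to come \cite{bolt,bo}. General martingale Berry--Esseen bounds lose a logarithmic factor \cite{bolt}. We avoid such a loss for our test function, although the total covariance is random and fluctuates by order $\sqrt T$.

\section{Preliminaries}\label{sec:prelim}

The initial budget is $\rho T$, where $\rho\in(0,1]^n$ has smallest entry $\rho^{\min}$. Requests are i.i.d.\ on a set $\Theta$ of size $k$, with probabilities $u(\theta)>0$. External factors are i.i.d.\ on an arbitrary measurable space and independent of the requests. The action set is $A=A^+\cup\{0\}$ with $|A^+|=m$. The known measurable functions $r$ and $\bc$ take values in $[0,1]$ and $[0,1]^n$, and vanish at the null action $0$.

We call $j=(\theta,a)\in\cJ:=\Theta\times A$ a \emph{pair}. Its mean reward is $R_j$. Its consumption has mean $\bC_j$ and covariance matrix $\Sigma_j$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

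\paragraph{Benchmark and feedback.}
The online optimum $\ON$ is the supremum of the expected reward over non-anticipating strategies that respect the budget almost surely. These strategies may know both distributions and see all past external factors. Our algorithm knows neither distribution and has \emph{partial feedback}: it sees $\gamma_t$ after round $t$ only if $a_t\ne0$. Its guarantees therefore hold with full feedback too. Its expected reward is denoted by $\Rew$.

\paragraph{The fluid LP and its dual.}
The fluid optimum is $\FL=TJ$, where
\[
J:=\max\Big\{R\cdot x:\ x\in\R_+^{\cJ},\ \sum_j\bC_jx_j\le\rho,\ \sum_{a\in A}x_{\theta,a}=u(\theta)\ \ \forall\theta\Big\}.
\]
This is the LP of \cite{source}, written in joint rather than conditional probabilities. Let $F$ be its set of optimal solutions, and let $\cJ^*$ be the set of pairs used by some $x\in F$. By duality, $J=\min_{\lambda\ge0}\cD(\lambda)$, where
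\[
\cD(\lambda):=\lambda\cdot\rho+\sum_\theta u(\theta)\mu_\theta(\lambda),\qquad
\mu_\theta(\lambda):=\max_{a\in A}\,(R_{\theta,a}-\lambda\cdot\bC_{\theta,a}).
\]
The minimizers form a polytope $\Lambda^*$. A pair $(\theta,a)$ is \emph{tight at} $\lambda$ if $a$ attains $\mu_\theta(\lambda)$. By complementary slackness, each pair in $\cJ^*$ is tight at every $\lambda\in\Lambda^*$.

\paragraph{The Gaussian correction.}
For $n\ge2$, let $L$ be the span of $\Lambda^*-\Lambda^*$. For $n=1$, let $L=\R$. Let $\Pi$ be the orthogonal projection onto $L$, and put
\[
q_j:=\tr(\Pi\Sigma_j\Pi),\qquad F^\circ:=\operatorname*{arg\,min}_{x\in F}\,q\cdot x.
\]
Fix $x^*\in F^\circ$. Let $\Sigma^*$ be the covariance matrix of $\bc(\theta,a,\gamma)$ when $(\theta,a)\sim x^*$ and $\gamma$ is drawn independently. Define
\begin{equation}\label{eq:g}
g:=\E\max_{\lambda\in\Lambda^*}\lambda\cdot G,\qquad G\sim\mathcal N(0,\Sigma^*).
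\end{equation}

\section{Re-Solving with a Variance Penalty}\label{sec:main}

Algorithm~\ref{alg} favors solutions whose consumption varies least along $L$. In round $t$, hats denote empirical quantities. The vector $\widehat u$ uses the previous $t-1$ requests, and $\widehat R_j,\widehat\bC_j,\widehat\Sigma_j$ use all external factors observed so far. Let $\eta_t:=t^{-1/4}$.

For $n=1$ we set $\widehat\Pi=1$. For $n\ge2$, let $\widehat\cD$ be the empirical version of $\cD$ at the initial rate $\rho$, and let
\[
\widehat\Lambda:=\Big\{\lambda\ge0:\widehat\cD(\lambda)\le\min_{\lambda'\ge0}\widehat\cD(\lambda')+\eta_t\Big\}.
\]
Start with the zero subspace. Find $e\in\widehat\Lambda-\widehat\Lambda$ whose component orthogonal to the current subspace has the largest $\ell_\infty$ norm. If that norm exceeds $\sqrt{\eta_t}$, add $e$ to the subspace and repeat. This takes $O(n^2)$ LPs. Let $\widehat\Pi$ project onto the final subspace.

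With $\widehat q_j:=\tr(\widehat\Pi\widehat\Sigma_j\widehat\Pi)$, remaining budget $B_t$, and $\rho_t:=B_t/(T-t+1)$, the algorithm solves
\begin{equation}\label{eq:lp}
\max\Big\{(\widehat R-\eta_t\widehat q)\cdot x:\ x\ge0,\ \sum_j\widehat\bC_jx_j\le\rho_t,\ \sum_{a\in A}x_{\theta,a}=\widehat u(\theta)\ \ \forall\theta\Big\}.
\end{equation}
Selecting an LP optimum by a small penalty is classical \cite{mm}. Here the penalty must vanish more slowly than the estimation error.

\begin{algorithm}[ht]
\caption{Re-Solving with a Variance Penalty.}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\rho$, $T$. Set $B_1\gets\rho T$ and $\kappa\gets\rho^{\min}/(2m)$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Receive $\theta_t$.
\IF{some entry of $B_t$ is below $1$}
\STATE Play $a_t=0$ (the algorithm has \emph{stopped}).
\ELSIF{$t=1$, or $\widehat R_j\le\eta_t\widehat q_j$ for all $j$}
\STATE Play any $a_t\in A^+$.
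\ELSE
\STATE Compute a solution $\widehat x$ of \eqref{eq:lp} from the data of rounds before $t$.
\STATE Play any $a_t\in A^+$ with $\widehat x_{\theta_t,a_t}\ge\kappa\widehat u(\theta_t)$. If there is none, play $a_t=0$.
\ENDIF
\STATE If $a_t\neq0$, record $\gamma_t$. Set $B_{t+1}\gets B_t-\bc(\theta_t,a_t,\gamma_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm never exceeds its budget. Our first condition lets optimal solutions differ in the amount of noise they create along $L$, but not in its shape.

\begin{assumption}[Aligned noise]\label{as:aligned}
At least one of the following holds:
(i) $\sum_jx_j\Pi\Sigma_j\Pi$ is the same for all $x\in F$;
(ii) the matrices $\Pi\Sigma_j\Pi$, $j\in\cJ^*$, are non-negative multiples of one matrix.
\end{assumption}

The second condition concerns only directions in which $x^*$ creates no noise at all.

\begin{assumption}[No hidden noise]\label{as:hidden}
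If $\lambda,\lambda'$ are vertices of $\Lambda^*$ with $\Sigma^*(\lambda-\lambda')=0$, then $\Sigma_j(\lambda-\lambda')=0$ for every pair $j$ that is tight at both.
\end{assumption}

\begin{proposition}\label{prop:cover}
\leavevmode
\begin{enumerate}
\item Assumption~\ref{as:aligned} holds if $F$ is a single point, or if $\dim\Lambda^*\le1$, or if $n=2$ and no two actions have the same $(R,\bC)$ for the same request.
\item Assumption~\ref{as:hidden} holds if $\Sigma_{\theta,a}$ is non-singular for all $\theta$ and all $a\ne0$.
\item Both hold if $\Lambda^*$ is a single point, or if consumption does not depend on $\gamma$, or if there is one request type and the actions are the assortments of an MNL model.
\end{enumerate}
\end{proposition}

We can now state the main result. It is proved, along with the proposition, in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:aligned} and~\ref{as:hidden}, with partial feedback, there is a constant $K$ such that for all $T$ Algorithm~\ref{alg} satisfies
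\[
\FL-g\sqrt T-K\ \le\ \Rew\ \le\ \ON\ \le\ \FL-g\sqrt T+K.
\]
In particular, $\ON-\Rew=O(1)$.
\end{theorem}

A non-degenerate optimal solution forces $\Lambda^*$ to be a single point. Under the assumption of \cite{source}, both conditions therefore hold and $g=0$. So Theorem~\ref{thm:main} contains the $O(1)$ rate of their main theorem, with weaker feedback. Our constant depends on the instance, and we give no closed form for it.

The proof rests on a simple picture. Every strategy loses at least the value of its own accumulated noise, priced at the least favorable $\lambda\in\Lambda^*$. Algorithm~\ref{alg} loses only $O(1)$ beyond that. The difficulty is that different strategies generate different noise, so their losses cannot be compared path by path. We compare each with a Gaussian, using the following lemma.

\begin{lemma}[Gaussian comparison]\label{lem:clt}
Fix $p\ge2$, $K_0\ge1$, and a finite family $\mathcal Q$ of $p\times p$ covariance matrices. Let $\bar G\sim\mathcal N(0,\bar\Sigma)$ in $\R^p$, with $\operatorname{Var}(\bar G_i-\bar G_l)>0$ for all $i\ne l$. There is a constant $K$, depending only on these data, with the following property.

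Let $(Z_t)_{t\le2T}$ and $(S_t)_{t\le2T}$ be vector martingales in one filtration, starting at zero, with increments of norm at most $K_0$. Suppose each increment of $Z$ has conditional covariance $Q_t\in\mathcal Q$, and write $\langle Z\rangle_t=\sum_{s\le t}Q_s$. Let $o\in\R^p$ have $\delta:=\min_{i\ne l}|o_i-o_l|\le K_0T$. If a stopping time $\tau\le2T$ and a random variable $Y\ge0$ satisfy
\begin{equation}\label{eq:mismatch}
\|\langle Z\rangle_\tau-T\bar\Sigma\|\le K_0(|S_{2T}|+\delta)+Y\quad\text{almost surely},
\end{equation}
then
\[
\Big|\E\max_i(o+Z_\tau)_i-\E\max_i(o+\sqrt T\bar G)_i\Big|\le K\big(1+T^{-1/4}\,\E Y\big).
\]
\end{lemma}

For an arbitrary strategy, $Y$ will be of the order of the reward it gives up by straying from the LP. The factor $T^{-1/4}$ then shows that it cannot recover this reward by reducing its noise.

\section{A Single Resource}\label{sec:single}

With one resource, neither assumption is needed. The budget rate may also vary with $T$, and may approach a kink at any speed.

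\begin{theorem}\label{thm:single}
Let $n=1$ and $\rho_0\in(0,1]$. For any $r,\bc$ and any two distributions, there is a constant $K$ such that, with partial feedback, Algorithm~\ref{alg} satisfies
\[
\ON-\Rew\le K\qquad\text{for all $T\ge1$ and all $\rho\in[\rho_0,1]$.}
\]
For fixed $\rho$ with $\Lambda^*=[\lambda^-,\lambda^+]$, both $\ON$ and $\Rew$ equal $\FL-(\lambda^+-\lambda^-)\sqrt{T\Sigma^*/(2\pi)}+O(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:single}. In Example~\ref{ex:carriers}, $\Lambda^*=[0,2]$. If only the random carrier is available, then $\Sigma^*=1/4$ and $\ON=T-\sqrt{T/(2\pi)}+O(1)$. If both are available, then $\Sigma^*=0$ and the algorithm earns $T-O(1)$. If only the fixed-price carrier is available, the LP solution is unique and degenerate, but $\ON=\FL$. The $\Omega(\sqrt T)$ gap in \cite[Theorem 2.1]{source} thus needs a positive-variance condition. In the setting of our theorems, the exact condition is $g>0$.

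\section{Relaxing the Assumptions}\label{sec:worst}

The same algorithm has the following guarantees on other instances. They are proved in Appendix~\ref{app:worst}.

\begin{theorem}\label{thm:worst}
With partial feedback, Algorithm~\ref{alg} satisfies $\FL-\Rew=O(\sqrt T)$ on every instance. Under Assumption~\ref{as:aligned}, and in particular whenever the fluid optimum is unique, it satisfies $\ON-\Rew=O(T^{1/4})$.
\end{theorem}

\section{Concluding Remarks}

Constant regret in CDMK does not require a unique or non-degenerate fluid solution, once regret is measured against the online optimum. With one resource it requires no regularity at all. With several resources we have proved it under two covariance conditions. We do not show that these conditions are necessary, or that the exponent $1/4$ in Theorem~\ref{thm:worst} is sharp. When Assumption~\ref{as:aligned} fails, the best way to break a tie may depend on the noise already observed, and our analysis does not address that control problem.

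\newpage
\appendix
\section*{Appendix}

Appendix~\ref{app:thm} derives Theorem~\ref{thm:main} from three lemmas, which are proved in Appendices~\ref{app:decomp}--\ref{app:clt}. Appendix~\ref{app:cover} proves Proposition~\ref{prop:cover}. Appendices~\ref{app:single} and~\ref{app:worst} prove the other two theorems.

\section{Missing Proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

To prepare for Theorem~\ref{thm:single}, we allow the budget to be $B=\rho T+z$, where
\begin{equation}\label{eq:z}
\text{either}\quad z=0,\qquad\text{or}\quad n=1,\ \ |z|\le\delta_0T,\ \ B\le T.
\end{equation}
The constant $\delta_0>0$ is fixed below. The algorithm receives the rate $B/T$, and $\ON$ refers to the budget $B$. The objects $J,F,F^\circ,\Lambda^*,x^*,\Sigma^*$ refer to $\rho$. The letter $K$ denotes constants that may change from line to line and depend on neither $T$ nor $z$.

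We assume that $T$ is large, since bounded horizons can be absorbed into $K$. We also assume that some $R_j$ is positive. Otherwise all values and $g$ are zero.

\subsubsection{LP Sensitivity}

For $w=(b,\nu)\in\R_+^n\times\R_+^k$, let
\[
P(w):=\Big\{x\ge0:\sum_j\bC_jx_j\le b,\ \sum_ax_{\theta,a}=\nu_\theta\ \ \forall\theta\Big\}.
\]
This set is compact and non-empty. Let $\Phi(w)$ be the maximum of $R\cdot x$ on $P(w)$, attained on $F(w)$. Let $\Psi(w)$ be the minimum of $q\cdot x$ on $F(w)$, attained on $F^\circ(w)$. All are positively homogeneous in $w$. At $w^*:=(\rho,u)$ we recover $J$, $F$ and $F^\circ$.

Write $A_j:=(\bC_j,\bm1_\theta)$ for $j=(\theta,a)$, where $\bm1_\theta$ is a coordinate vector. By duality, $\Phi(w)$ is the minimum of $y\cdot w$ over the finitely many vertices of
\[
\{y=(\lambda,\mu):\lambda\ge0,\ y\cdot A_j\ge R_j\ \ \forall j\}.
\]
So $\Phi$ is Lipschitz. The vertices optimal at $w^*$ form the set $\cY$ of points $(\lambda,\mu(\lambda))$ with $\lambda$ a vertex of $\Lambda^*$. Choose $0<\delta_0\le\rho^{\min}/2$ so small that
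\begin{equation}\label{eq:local}
\Phi(w)=\min_{y\in\cY}y\cdot w\qquad\text{if $w\ge0$ and $|w-w^*|\le2\delta_0$.}
\end{equation}

Hoffman's theorem \cite{hoffman} states that for each matrix $M$ there is a constant $K$ with $\dist(x,\{x':Mx'\le b\})\le K|(Mx-b)_+|$, for all $x$ and all $b$ for which the set is non-empty. Hence, for $x\in P(w')$,
\begin{align}
\dist(x,F(w))&\le K\big(|w-w'|+(\Phi(w)-R\cdot x)_+\big),\label{eq:h1}\\
\dist(x,F^\circ(w))&\le K\big(|w-w'|+(\Phi(w)-R\cdot x)_++(q\cdot x-\Psi(w))_+\big).\label{eq:h2}
\end{align}
By \eqref{eq:h1}, $F(\cdot)$ is Lipschitz in the Hausdorff distance, so $\Psi$ is Lipschitz. By \eqref{eq:h2}, $F^\circ(\cdot)$ is then Lipschitz as well.

\subsubsection{Regret Decomposition}

Consider any feasible strategy. Let $j_t=(\theta_t,a_t)$, let $\bc_t$ be the consumption in round $t$, and let $N_j$ count the rounds with $j_t=j$. Define
\[
\xi_t:=(\bc_t-\bC_{j_t},\,u-\bm1_{\theta_t}),\qquad S:=\sum_{t\le T}\xi_t,\qquad\widetilde w:=(B,Tu)-S,
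\]
\[
H:=\max_{y=(\lambda,\mu)\in\cY}(y\cdot S-\lambda\cdot z),\qquad X:=TJ-H-R\cdot N.
\]
When $z=0$, $H$ is the loss caused by noise and $X$ is the remaining loss.

\begin{lemma}\label{lem:decomp}
Every feasible strategy has expected reward $TJ-\E H-\E X$. Almost surely, $X\ge0$ and
\[
\dist(N,TF)\le K(|S|+|z|+X).
\]
If $(\lambda,\mu)$ attains $H$, then at most $KX$ rounds use a pair that is not tight at $\lambda$.
\end{lemma}

Call a pair \emph{usable} if it has positive weight in some point of $F^\circ(w)$, for some $w$.

\begin{lemma}\label{lem:alg}
On every instance, Algorithm~\ref{alg} has $\E X\le K$. Moreover, there is a random variable $U\ge0$ with $\E U\le K$ such that
\[
\dist(N,TF^\circ)\le K(|S|+|z|+U),
\]
and $j_t$ is usable in all but at most $U$ rounds.
\end{lemma}

\subsubsection{Grouping the Dual Vertices}

Call two vertices $\lambda,\lambda'$ of $\Lambda^*$ equivalent if $\Sigma^*(\lambda-\lambda')=0$. Let there be $p$ classes. In class $i$, choose a vertex $\lambda^i$ that maximizes $-\lambda\cdot z$, and set $o_i:=-\lambda^i\cdot z$ and $y^i:=(\lambda^i,\mu(\lambda^i))$. Let $E$ be the matrix with rows $\lambda^i-\lambda^1$, so that $E=E\Pi$. With $G$ as in \eqref{eq:g}, put $\bar G:=EG$ and $\bar\Sigma:=E\Sigma^*E^\top$. Distinct coordinates of $\bar G$ have a difference of positive variance. Also
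\[
g_T:=\E\max_{\lambda\in\Lambda^*}\lambda\cdot(\sqrt TG-z)=\E\max_i(o+\sqrt T\bar G)_i,
\]
and $g_T=g\sqrt T$ when $z=0$.

For the analysis, reveal the strategy's private randomness first, then $\theta_1,\dots,\theta_T$, and then $\gamma_1,\dots,\gamma_T$. In this filtration, $j_t$ is determined before $\gamma_t$ is revealed. So $S=S_{2T}$ for a martingale whose first $T$ increments are $(0,u-\bm1_{\theta_t})$ and whose last $T$ increments are $(\bc_t-\bC_{j_t},0)$. Define $(Z_t)_i:=(y^i-y^1)\cdot S_t$.

Each of the first $T$ increments of $Z$ has the same covariance $Q_0$, namely that of the vector $(\mu_\theta(\lambda^i)-\mu_\theta(\lambda^1))_i$ under $\theta\sim u$. Increment $T+t$ has conditional covariance $E\Sigma_{j_t}E^\top$. For $(\theta,a)\in\cJ^*$ and $\lambda,\lambda'\in\Lambda^*$, tightness gives $(\lambda-\lambda')\cdot\bC_{\theta,a}=\mu_\theta(\lambda')-\mu_\theta(\lambda)$. With $e=\lambda-\lambda'$, the law of total variance therefore yields
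\begin{equation}\label{eq:total}
e^\top\Sigma^*e=\operatorname{Var}_\theta\big(\mu_\theta(\lambda)-\mu_\theta(\lambda')\big)+\sum_jx_j^*\,e^\top\Sigma_je,
\end{equation}
and likewise $\bar\Sigma=Q_0+\sum_jx^*_jE\Sigma_jE^\top$. If $\tau\ge T$ and $N'$ counts the pairs in the first $\tau-T$ rounds, it follows that
\begin{equation}\label{eq:qv}
\|\langle Z\rangle_\tau-T\bar\Sigma\|\le K\Big\|\sum_j(N'_j-Tx_j^*)\,\Pi\Sigma_j\Pi\Big\|.
\end{equation}

We will apply Lemma~\ref{lem:clt} with this $o$ and $\bar G$. If $p\ge2$, then \eqref{eq:z} gives $|z|\le K\delta$ and $\delta\le KT$. If $p=1$, the conclusion of the lemma holds with zero error by optional stopping, and no hypothesis needs checking.

Finally, in case (ii) of Assumption~\ref{as:aligned}, taking traces lets us write
\begin{equation}\label{eq:prop}
\Pi\Sigma_j\Pi=q_jM\qquad(j\in\cJ^*)
\end{equation}
for one matrix $M$. In both cases, $\sum_jx_j\Pi\Sigma_j\Pi$ is thus the same for all $x\in F^\circ$.

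\subsubsection{Bounding the Online Optimum}

This part uses only Assumption~\ref{as:aligned}. Fix a feasible strategy. We claim that some stopping time $\tau$ satisfies
\begin{equation}\label{eq:stop}
\|\langle Z\rangle_\tau-T\bar\Sigma\|\le K(1+\dist(N,TF)).
\end{equation}
In case (i), take $\tau=2T$ and use \eqref{eq:qv}. In case (ii), let $\tau=T+t$, where $t\ge0$ is the first index with $\sum_{s\le t}q_{j_s}\ge Tq\cdot x^*$, or $t=T$ if there is none. Since $x^*$ minimizes $q\cdot x$ on $F$,
\[
Tq\cdot x^*-K\dist(N,TF)\ \le\ q\cdot N'\ \le\ Tq\cdot x^*+K.
\]
At most $K\dist(N,TF)$ rounds use pairs outside $\cJ^*$. So \eqref{eq:qv} and \eqref{eq:prop} give \eqref{eq:stop}.

By Lemma~\ref{lem:decomp}, condition \eqref{eq:mismatch} holds with $Y=K(1+X)$. Using $\E S=0$, then Jensen's inequality, and then Lemma~\ref{lem:clt}, we get
\[
\E H\ge\E\max_i(o+Z_{2T})_i\ge\E\max_i(o+Z_\tau)_i\ge g_T-K-KT^{-1/4}\E X.
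\]
The expected reward is therefore at most $TJ-g_T+K-(1-KT^{-1/4})\E X$. The constants do not depend on the strategy, and $X\ge0$. For large $T$ we conclude that
\begin{equation}\label{eq:upper}
\ON\le TJ-g_T+K.
\end{equation}

\subsubsection{Bounding the Reward of the Algorithm}\label{app:lower}

Now run Algorithm~\ref{alg}. By \eqref{eq:qv}, the remark after \eqref{eq:prop}, and Lemma~\ref{lem:alg},
\begin{equation}\label{eq:algqv}
\|\langle Z\rangle_{2T}-T\bar\Sigma\|\le K\dist(N,TF^\circ)\le K(|S|+|z|+U).
\end{equation}
The maximum in $H$ may be attained at a vertex that is not a representative, so we modify $Z$. For each class $i$ and pair $j$, choose a vertex $\lambda^{i,j}$ of that class at which $j$ is tight, preferring $\lambda^i$. If there is none, let $\lambda^{i,j}=\lambda^i$. Let $Z'$ agree with $Z$ up to time $T$, and let its increment $T+t$ be
\[
\big((\lambda^{i,j_t}-\lambda^1)\cdot(\bc_t-\bC_{j_t})\big)_{i\le p}.
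\]
This is a martingale whose conditional covariances lie in a finite family. Its increments equal those of $Z$ whenever $j_t\in\cJ^*$, which is the case in all but $K\dist(N,TF^\circ)$ rounds. So \eqref{eq:algqv} also holds for $Z'$. Lemma~\ref{lem:clt} with $Y=KU$ gives
\[
\E\max_i(o+Z'_{2T})_i\le g_T+K.
\]

Let $y=(\lambda,\mu)$ attain $H$, with $\lambda$ in class $i$. By \eqref{eq:total}, $\mu_\theta(\lambda)-\mu_\theta(\lambda^i)$ does not depend on $\theta$. Hence $(y-y^1)\cdot S_T=(Z'_T)_i$. If $j_t$ is tight at $\lambda$, then it is also tight at $\lambda^{i,j_t}$, and Assumption~\ref{as:hidden} gives
\begin{equation}\label{eq:silent}
(\lambda-\lambda^{i,j_t})\cdot(\bc_t-\bC_{j_t})=0\quad\text{almost surely}.
\end{equation}
By Lemma~\ref{lem:decomp}, there are at most $KX$ other rounds. Since $-\lambda\cdot z\le o_i$,
\begin{equation}\label{eq:H}
H\le y^1\cdot S+\max_i(o+Z'_{2T})_i+KX.
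\end{equation}
Taking expectations and using $\E X\le K$, we obtain
\begin{equation}\label{eq:lower}
\Rew\ge TJ-g_T-K.
\end{equation}
The algorithm is feasible, so $\Rew\le\ON$. With $z=0$, \eqref{eq:upper} and \eqref{eq:lower} prove the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:decomp}}\label{app:decomp}

Since $\gamma_t$ is independent of $j_t$, the expected reward is $\E[R\cdot N]=TJ-\E H-\E X$. The budget constraint says that $N\in P(\widetilde w)$. For $y$ attaining $H$ we have $y\cdot\widetilde w=TJ-H$, so
\[
X=y\cdot\widetilde w-R\cdot N\ge\sum_jN_j(y\cdot A_j-R_j).
\]
Each bracket is zero if $j$ is tight at $\lambda$, and is at least a positive constant otherwise. This proves $X\ge0$ and the last claim. Finally, $|\widetilde w-Tw^*|\le|S|+|z|$ and $TJ-R\cdot N=H+X\le K(|S|+|z|)+X$. The distance bound follows from \eqref{eq:h1}. \qed

\subsection{Proof of Lemma~\ref{lem:alg}}\label{app:alg}

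Let $\underline\rho\in[\rho^{\min}/2,1]$ be the smallest entry of $B/T$, so that $\kappa=\underline\rho/(2m)$. Put $u_{\min}:=\min_\theta u(\theta)$, $s_t:=T-t+1$, $t_1:=\lfloor\underline\rho T/2\rfloor$ and $\epsilon_t:=t^{-1/3}$. The binding-constraint argument in Step 1 and the rescaling in Step 3 are adapted from \cite{source}.

\paragraph{Step 1: the estimates are accurate.}
For $t\le t_1$, every entry of $B_t$ is at least $\underline\rho T/2+1$. So the algorithm has not stopped, and all entries of $\rho_t$ are at least $\underline\rho/2$.

We claim that in such a round at least one request type would receive a non-null action. This is clear if the second branch of the algorithm is taken. Otherwise, suppose that $\widehat x_{\theta,a}<\kappa\widehat u(\theta)$ for all $\theta$ and all $a\in A^+$. The total non-null weight is then below $m\kappa=\underline\rho/2$, so no resource constraint binds. Every null variable is also positive. Moving a little weight to a pair with a positive objective coefficient improves $\widehat x$, a contradiction.

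Each round $t\le t_1$ thus yields a sample with conditional probability at least $u_{\min}$. By Azuma's inequality, the number of samples before any round $t\ge2$ is at least $\frac12u_{\min}\min(t-1,t_1)\ge t/K$, except with probability $Ke^{-t/K}$. The decision to sample precedes $\gamma_t$, so the observed factors form an initial segment of an i.i.d.\ sequence.

Call round $t\ge2$ \emph{accurate} if all entries of $\widehat u,\widehat R_j,\widehat\bC_j,\widehat\Sigma_j$ are within $\epsilon_t$ of their true values. Hoeffding's inequality for first and second moments, with a union bound over the sample size, gives
\begin{equation}\label{eq:acc}
\Pr[\text{round $t$ is not accurate}]\le K\exp(-t^{1/3}/K).
\end{equation}

\paragraph{Step 2: the subspace is identified.}
In Steps 2 and 3, round $t$ is accurate and $t\ge t_0$, for a large constant $t_0$. We show that $\|\widehat\Pi-\Pi\|\le K\eta_t$. This is trivial for $n=1$, so let $n\ge2$.

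Both $\Lambda^*$ and $\widehat\Lambda$ lie in $\{\lambda\ge0:\lambda\cdot\rho\le2\}$. On that set, $|\widehat\cD-\cD|\le K\epsilon_t\le\eta_t/2$. Hence $\Lambda^*\subseteq\widehat\Lambda$, and $\cD\le J+2\eta_t$ on $\widehat\Lambda$. As $\cD$ is a maximum of finitely many affine functions, Hoffman's theorem puts $\widehat\Lambda$ within $K\eta_t$ of $\Lambda^*$.

If $L\neq\{0\}$, the set $\Lambda^*-\Lambda^*$ contains a ball of $L$ of some radius $r_0>0$ about the origin. While the current subspace has dimension below $\dim L$, that ball contains a vector of length $r_0$ orthogonal to it. The procedure then adds a vector whose orthogonal component has length at least $r_0/\sqrt n$. So the first $\dim L$ vectors are bounded, lie within $K\eta_t$ of $L$, and have Gram determinant at least $1/K$. The projection onto their span is therefore within $K\eta_t$ of $\Pi$. At that point (immediately, if $L=\{0\}$), all orthogonal components are at most $K\eta_t<\sqrt{\eta_t}$, and the procedure ends. It follows that $|\widehat q-q|\le K\eta_t$.

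\paragraph{Step 3: the pair played has substantial weight.}
Suppose also that the algorithm has not stopped. Since some $R_j$ is positive and $t_0$ is large, it solves \eqref{eq:lp}. Let $w=(\rho_t,u)$ and $x^\circ\in F^\circ(w)$.

A zero entry of $\bC_j$ is almost surely zero in $\widehat\bC_j$. Hence $\widehat\bC_j\le(1+K\epsilon_t)\bC_j$ entrywise. Also $\widehat u\ge(1-K\epsilon_t)u$. Multiply the non-null coordinates of $x^\circ$ by $1-K\epsilon_t$ and adjust the null coordinates. This gives a feasible point of \eqref{eq:lp} within $K\epsilon_t$ of $x^\circ$. Optimality of $\widehat x$ and $\eta_t^2\le\epsilon_t$ now give
\[
(R-\eta_tq)\cdot\widehat x\ge\Phi(w)-\eta_t\Psi(w)-K\epsilon_t.
\]
Moreover, $\widehat x\in P(w')$ for some $w'$ with $|w'-w|\le K\epsilon_t$, so $R\cdot\widehat x\le\Phi(w)+K\epsilon_t$. Together these imply
\[
R\cdot\widehat x\ge\Phi(w)-K\eta_t,\qquad q\cdot\widehat x\le\Psi(w)+K\epsilon_t/\eta_t.
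\]
By \eqref{eq:h2}, $\dist(\widehat x,F^\circ(w))\le Kt^{-1/12}$.

The pair played has $\widehat x_{j_t}\ge\kappa\widehat u(\theta_t)$. For the null action this holds because $1-m\kappa\ge\kappa$. Using homogeneity, we obtain a constant $\kappa_0>0$ such that
\begin{equation}\label{eq:weight}
\text{some $x\in F^\circ(B_t,s_tu)$ has $x_{j_t}\ge\kappa_0s_t$.}
\end{equation}

\paragraph{Step 4: the algorithm stops late.}
For large $T$ we have $t_1\ge t_0$. By \eqref{eq:acc}, all rounds from $t_1$ on are accurate with probability at least $1-K/T$. On this event, suppose that round $t\ge t_1$ consumes resource $i$. Then $\bC^i_{j_t}>0$ almost surely, and \eqref{eq:weight} gives $B_t^i\ge\kappa_1s_t$ for a constant $\kappa_1>0$. Hence
\[
B_t^i\ge\min(B_{t_1}^i,\ \kappa_1s_t-1)\qquad\text{for all $t\ge t_1$.}
\]
Since $B^i_{t_1}\ge1$, the algorithm can stop only when $s_t<2/\kappa_1$. The expected number of rounds after stopping is thus at most $K$.

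\paragraph{Step 5: coupling with hindsight.}
We follow \cite{vb}, with a hindsight LP built from the algorithm's own noise. Let
\[
\widetilde w_t:=(B_t,s_tu)-\sum_{s\ge t}\xi_s=(B_{T+1},0)+\sum_{s\ge t}A_{j_s}\ge0.
\]
Then $\widetilde w_1=\widetilde w$ and $\widetilde w_{t+1}=\widetilde w_t-A_{j_t}$. Call round $t$ a \emph{mistake} if no $x\in F^\circ(\widetilde w_t)$ has $x_{j_t}\ge1$, and let $U$ count the mistakes. In all other rounds, $j_t$ is usable.

When \eqref{eq:weight} holds, the Lipschitz property of $F^\circ(\cdot)$ shows that a mistake requires $K|\sum_{s\ge t}\xi_s|>\kappa_0s_t-1$. By Azuma's inequality, this has probability at most $Ke^{-s_t/K}$. Together with \eqref{eq:acc} and Step 4, this gives $\E U\le K$.

Suppose that $x\in F^\circ(\widetilde w_t)$ has $x_{j_t}\ge1$. Adding a unit of $j_t$ maps $P(\widetilde w_{t+1})$ into $P(\widetilde w_t)$. So removing a unit of $j_t$ from $x$ gives a point of $F^\circ(\widetilde w_{t+1})$, and
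\[
\Phi(\widetilde w_t)=R_{j_t}+\Phi(\widetilde w_{t+1}),\qquad\Psi(\widetilde w_t)=q_{j_t}+\Psi(\widetilde w_{t+1}).
\]
At a mistake these identities fail by at most $K$, since $\Phi$ and $\Psi$ are Lipschitz. Both functions vanish at $\widetilde w_{T+1}$. Summing over $t$ gives
\[
|\Phi(\widetilde w)-R\cdot N|+|\Psi(\widetilde w)-q\cdot N|\le KU.
\]
By \eqref{eq:h2}, $\dist(N,F^\circ(\widetilde w))\le KU$. The stated distance bound follows because $F^\circ(\cdot)$ is Lipschitz.

If $|S|\le\delta_0T$, then \eqref{eq:local} gives $\Phi(\widetilde w)=TJ-H$, so $X\le KU$. The opposite event has probability at most $Ke^{-T/K}$, and always $X\le KT$. Hence $\E X\le K$. \qed

\subsection{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

Let $(\cG_t)$ be the filtration and let $h(x):=\max_ix_i$. As $h$ is Lipschitz, we may assume that $T$ is large. By appending $Z$ to $S$ and enlarging $K_0$, we may assume that $|Z_t|\le|S_t|$. In this proof, $e$ ranges over the vectors $\bm1_i-\bm1_l$ with $i<l$, and $\varphi(\cdot\,;v)$ is the density of $\mathcal N(0,v)$. Put $x_t:=o+Z_t$.

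\paragraph{Step 1: the smoothed maximum.}
Let $f(x,V):=\E h(x+G_V)$, where $G_V\sim\mathcal N(0,V)$. For $V\succ0$, write $v_e=e^\top Ve$. The directional derivatives in $x$ satisfy
\begin{align}
0\le\partial_\zeta^2f(x,V)&\le\sum_e(e\cdot\zeta)^2\varphi(e\cdot x;v_e),\label{eq:d2}\\
|\partial_\zeta^3f(x,V)|&\le K|V^{-1/2}\zeta|\sum_e(e\cdot\zeta)^2v_e^{-1/4}\varphi(e\cdot x;v_e)^{1/2},\label{eq:d3}\\
|\partial_\zeta^4f(x,V)|&\le K|\zeta|\,|V^{-1/2}\zeta|^3.\label{eq:d4}
\end{align}
Indeed, the distributional Hessian of $h$ is $\sum_eee^\top m_e$, where $m_e$ is surface measure on $\{x:x_i=x_l=h(x)\}$ divided by $|e|$. Convolving with the Gaussian density and enlarging this set to the hyperplane $e^\perp$ gives \eqref{eq:d2}.

One more derivative, placed on the Gaussian density, multiplies the bound for $e$ by at most
\[
\E\big[\,|\zeta^\top V^{-1}G_V|\ \big|\ e\cdot G_V=-e\cdot x\big]\le|V^{-1/2}\zeta|\,\big(1+|e\cdot x|/\sqrt{v_e}\big).
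\]
Since $(1+|s|/\sqrt v)\varphi(s;v)^{1/2}\le Kv^{-1/4}$, this gives \eqref{eq:d3}. For \eqref{eq:d4}, place one derivative on $h$ and three on the density.

We also need that, for $0\preceq V\preceq V'$ with $V'\succ0$,
\begin{equation}\label{eq:pad}
0\le f(x,V')-f(x,V)\le\sum_ee^\top(V'-V)e\;\varphi(e\cdot x;e^\top V'e).
\end{equation}
To see this, let $V(s)=V+s(V'-V)$ for $0<s\le1$. The derivative of $f$ along this path is $\frac12\tr((V'-V)\nabla^2f)$. As $sV'\preceq V(s)\preceq V'$, we have $\varphi(\cdot\,;e^\top V(s)e)\le s^{-1/2}\varphi(\cdot\,;e^\top V'e)$. Now apply \eqref{eq:d2} and integrate.

\paragraph{Step 2: a fixed padding.}
Fix $\beta\in[\sqrt T,KT]$, and put
\[
V_t:=T\bar\Sigma+\beta I-\langle Z\rangle_t,\qquad\tau_\beta:=\max\{t\le\tau:V_t\succeq(\beta/2)I\}.
\]
The process $V_t$ is predictable and decreasing, so $\tau_\beta$ is a stopping time. In Steps 2--4, all times are at most $\tau_\beta$, and constants do not depend on $\beta$. Define
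\[
v_{e,t}:=e^\top V_te\in[\beta,KT],\qquad\varphi_{e,t}:=\varphi(e\cdot x_t;v_{e,t}),\qquad f_t:=f(x_t,V_t),
\]
\[
\chi_t:=\max\{|V_t^{-1/2}\zeta|:\zeta\in\operatorname{range}Q_t,\ |\zeta|\le1\}.
\]
Suppose that $t$ is the $i$-th last step up to $\tau_\beta$ with $Q_t=Q$. For each unit vector $\zeta$ in the range of $Q$,
\[
V_t\succeq(\beta/2)I+(i-1)Q\succeq K^{-1}(\sqrt T+i)\,\zeta\zeta^\top.
\]
Thus $\chi_t^2\le K/(\sqrt T+i)$. Since $\mathcal Q$ is finite, every path satisfies
\begin{equation}\label{eq:sums}
\sum_t\chi_t^{3/2}\le KT^{1/4},\qquad\sum_t\chi_t^3\le K,\qquad\sum_t\chi_t^4\le KT^{-1/2}.
\end{equation}

If $Q_te=0$, then $\varphi_{e,t}=\varphi_{e,t-1}$ almost surely. Otherwise, by finiteness of $\mathcal Q$, some unit vector $\zeta$ in the range of $Q_t$ has $|e\cdot\zeta|\ge1/K$. Cauchy--Schwarz gives $|e\cdot\zeta|\le v_{e,t}^{1/2}\chi_t$. So
\begin{equation}\label{eq:active}
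v_{e,t}^{-1/2}\le K\chi_t\qquad\text{whenever }Q_te\ne0.
\end{equation}

\paragraph{Step 3: one-step errors.}
Write $\Delta$ for increments, and define the predictable quantity
\[
d_t:=\chi_t^{3/2}\sum_e\varphi_{e,t-1}^{1/2}+\chi_t^3.
\]
We claim that
\begin{equation}\label{eq:step}
|\E[\Delta f_t\mid\cG_{t-1}]|\le Kd_t,\qquad|\E[\Delta\varphi_{e,t}\mid\cG_{t-1}]|\le K\chi_t^4,\qquad|\Delta\varphi_{e,t}|\le Kd_t.
\end{equation}
Condition on $\cG_{t-1}$. Then $f_{t-1}$ is the mean of $f(x_{t-1}+G_{Q_t},V_t)$, while $f_t=f(x_{t-1}+\Delta Z_t,V_t)$. The vectors $G_{Q_t}$ and $\Delta Z_t$ lie in the range of $Q_t$, have equal first and second moments, and have bounded fourth moments. Expand both expressions to third order at $x_{t-1}$. The terms of order at most two cancel in expectation.

For large $T$ we have $v_{e,t}\le v_{e,t-1}\le2v_{e,t}$, so $\varphi(e\cdot x_{t-1};v_{e,t})\le\sqrt2\,\varphi_{e,t-1}$. The third-order terms are then at most $Kd_t$ in expectation, by \eqref{eq:d3} and \eqref{eq:active}. The remainders are at most $K\chi_t^3$ in expectation, by \eqref{eq:d4}. This proves the first bound.

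The other two bounds are trivial if $Q_te=0$. Otherwise they follow from \eqref{eq:active} and Taylor expansions of $\varphi(\cdot\,;v_{e,t})$ at $e\cdot x_{t-1}$, to second and first order respectively. Here we use
\[
|\varphi'''|\le Kv^{-2},\qquad|\varphi''|\le Kv^{-3/2},\qquad|\varphi'|\le Kv^{-3/4}\varphi^{1/2}.
\]

\paragraph{Step 4: accumulated errors.}
Since $e^\top\bar\Sigma e>0$, we have $\varphi_{e,0}\le KT^{-1/2}$. By \eqref{eq:sums} and \eqref{eq:step}, the process $\varphi_{e,t}$ stays within $KT^{-1/2}$ of a martingale. So each stopping time $\sigma\le\tau_\beta$ satisfies
\begin{equation}\label{eq:dens}
\E\varphi_{e,\sigma}\le KT^{-1/2},\qquad\varphi_{e,\sigma}\le\E[\varphi_{e,\tau_\beta}\mid\cG_\sigma]+KT^{-1/2}.
\end{equation}
Since $\chi_t$ and the event $\{t\le\tau_\beta\}$ are predictable,
\[
\E\sum_t\chi_t^{3/2}\varphi_{e,t-1}\le\E\Big[(\varphi_{e,\tau_\beta}+KT^{-1/2})\sum_t\chi_t^{3/2}\Big]\le KT^{-1/4}.
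\]
Cauchy--Schwarz and \eqref{eq:sums} now give
\begin{equation}\label{eq:L2}
\E\Big(\sum_td_t\Big)^2\le K+K\sum_e\E\Big[\Big(\sum_t\chi_t^{3/2}\Big)\Big(\sum_t\chi_t^{3/2}\varphi_{e,t-1}\Big)\Big]\le K.
\end{equation}

Next, let $W_t:=\sqrt T+\delta+|S_t|$. We prove the weighted bound
\begin{equation}\label{eq:weighted}
\E[\varphi_{e,\sigma}W_\sigma^2]\le K\sqrt T.
\end{equation}
The increment of $\varphi_{e,t}|S_t|^2$ equals
\[
|S_{t-1}|^2\Delta\varphi_{e,t}+2\varphi_{e,t}\,S_{t-1}\cdot\Delta S_t+\varphi_{e,t}|\Delta S_t|^2.
\]
In the conditional expectation of the middle term, $\varphi_{e,t}$ may be replaced by $\Delta\varphi_{e,t}$. Let $S^*:=\max_{t\le 2T}|S_t|$, so that $\E(S^*)^2\le KT$ by Doob's inequality. Then \eqref{eq:sums} and \eqref{eq:step}--\eqref{eq:L2} yield
\[
\E[\varphi_{e,\sigma}|S_\sigma|^2]\le K\,\E\Big[(S^*)^2\sum_t\chi_t^4+S^*\sum_td_t\Big]+K\sum_{t=1}^{2T}\E\varphi_{e,t\wedge\sigma}\le K\sqrt T.
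\]
Also $\delta\le|e\cdot o|\le|e\cdot x_\sigma|+2|S_\sigma|$, and $(e\cdot x_\sigma)^2\varphi_{e,\sigma}\le Kv_{e,\sigma}^{1/2}\le K\sqrt T$. With \eqref{eq:dens}, this proves \eqref{eq:weighted}.

\paragraph{Step 5: doubling the padding.}
A single padding large enough to cover the mismatch with high probability would cost more than a constant. We therefore enlarge it only when needed. For $\ell\ge0$, let $\beta_\ell:=2^\ell(\sqrt T+\delta)$, and let
\[
\ell^*:=\min\{\ell:\|\langle Z\rangle_\tau-T\bar\Sigma\|\le\beta_\ell/2\}.
\]
Always $\beta_{\ell^*}\le KT$, so only paddings allowed in Step 2 occur. A superscript $\ell$ marks objects with padding $\beta_\ell$. Write $\sigma_\ell:=\tau_{\beta_\ell}$ and $\sigma_{-1}:=0$.

The times $\sigma_\ell$ are non-decreasing, and $\sigma_{\ell^*}=\tau$. Moreover, $\ell^*\le\ell$ holds exactly when $\sigma_\ell=\tau$ and $\|\langle Z\rangle_{\sigma_\ell}-T\bar\Sigma\|\le\beta_\ell/2$. So the event $\mathcal A_\ell:=\{\ell^*\ge\ell\}$ belongs to $\cG_{\sigma_{\ell-1}}$.

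We pass from $f(o,T\bar\Sigma)$ to $h(x_\tau)=f(x_\tau,0)$ as follows. For $\ell=0,\dots,\ell^*$, raise the padding to $\beta_\ell$ at time $\sigma_{\ell-1}$ and run until $\sigma_\ell$. At the end, remove the remaining covariance $V^{\ell^*}_\tau\preceq\frac32\beta_{\ell^*}I$. Applying \eqref{eq:pad} to each raise and to the removal gives
\begin{equation}\label{eq:tele}
\Big|h(x_\tau)-f(o,T\bar\Sigma)-\sum_\ell\bm1_{\mathcal A_\ell}\big(f^\ell_{\sigma_\ell}-f^\ell_{\sigma_{\ell-1}}\big)\Big|
\le K\sum_{\ell,e}\bm1_{\mathcal A_\ell}\,\beta_\ell\big(\varphi^\ell_{e,\sigma_{\ell-1}}+\varphi^\ell_{e,\sigma_\ell}\big).
\end{equation}
For $\ell\ge1$, hypothesis \eqref{eq:mismatch} implies that on $\mathcal A_\ell$,
\begin{equation}\label{eq:big}
\beta_\ell\le4K_0(|S_{2T}|+\delta)+4Y.
\end{equation}
Markov's inequality gives $\Pr[\mathcal A_\ell]\le K2^{-\ell}(1+T^{-1/2}\E Y)$, and this also holds for $\ell=0$. By optional stopping, \eqref{eq:step}, \eqref{eq:L2} and Cauchy--Schwarz, the sum on the left of \eqref{eq:tele} has an expectation of absolute value at most
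\[
K\sum_\ell\Pr[\mathcal A_\ell]^{1/2}\le K(1+T^{-1/2}\E Y).
\]

For the right side, let $\sigma\in\{\sigma_{\ell-1},\sigma_\ell\}$, so that $\mathcal A_\ell\in\cG_\sigma$. We have $\E[|S_{2T}|\mid\cG_\sigma]\le|S_\sigma|+K\sqrt T$. Conditioning \eqref{eq:big} therefore gives $\beta_\ell\le KW_\sigma+4\E[Y\mid\cG_\sigma]$ on $\mathcal A_\ell$. This holds for $\ell=0$ too. One of the two summands is at least $\beta_\ell/2$, so
\[
\beta_\ell\le KW_\sigma^2/\beta_\ell+8\,\E[Y\mid\cG_\sigma]\qquad\text{on }\mathcal A_\ell.
\]
Multiply by $\varphi^\ell_{e,\sigma}$. Use \eqref{eq:weighted} for the first term and $\varphi^\ell_{e,\sigma}\le\beta_\ell^{-1/2}$ for the second:
\[
\E[\bm1_{\mathcal A_\ell}\beta_\ell\varphi^\ell_{e,\sigma}]\le\frac{K\sqrt T}{\beta_\ell}+\frac{8\,\E Y}{\sqrt{\beta_\ell}}\le K2^{-\ell/2}\big(1+T^{-1/4}\E Y\big).
\]
Summing over $\ell$ and $e$ in \eqref{eq:tele} proves the lemma. \qed

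\subsection{Proof of Proposition~\ref{prop:cover}}\label{app:cover}

\emph{Part 1.} If $F$ is a point, case (i) holds. If $\dim\Lambda^*\le1$, each $\Pi\Sigma_j\Pi$ is a multiple of $\Pi$, so case (ii) holds. If $n=\dim\Lambda^*=2$, two pairs of $\cJ^*$ with the same request are both tight on an open set of prices. They thus have the same $(R,\bC)$. By hypothesis they coincide, so $F$ is a point.

\emph{Part 2.} If $\Lambda^*$ has two vertices, one of them is non-zero. Some resource constraint then binds at $x^*$, so $x_j^*>0$ for a non-null pair $j$. Hence $\Sigma^*\succeq x^*_j\Sigma_j\succ0$, and Assumption~\ref{as:hidden} holds trivially.

\emph{Part 3.} If $\Lambda^*$ is a point or all $\Sigma_j$ vanish, both assumptions are immediate. In an MNL model, product $i$ has reward $r_i$, consumption $b_i$ and weight $\omega_i>0$. Any set $a$ of products may be offered. Nothing is sold with probability $\pi_a:=1/(1+\sum_{i\in a}\omega_i)$, and product $i\in a$ is sold with probability $\omega_i\pi_a$.

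With $\mu=\mu(\lambda)$, every set $a$ satisfies
\[
\sum_{i\in a}\omega_i(r_i-\lambda\cdot b_i-\mu)\le\mu,
\]
with equality exactly when $a$ is tight at $\lambda$. Tight sets thus maximize the sum, and two of them differ only in products whose summand is zero.

Now let $a$ be tight at both $\lambda$ and $\lambda'$. Put $e=\lambda-\lambda'$ and $d=\mu(\lambda)-\mu(\lambda')$. Under $a$, the variable $e\cdot\bc+d$ has mean zero, so
\[
e^\top\Sigma_ae=\pi_a\Big(d^2+\sum_{i\in a}\omega_i(e\cdot b_i+d)^2\Big).
\]
A product in which two such sets differ has $e\cdot b_i+d=0$. So $e^\top\Sigma_ae/\pi_a$ is the same for all sets tight at both prices. Applied to $\cJ^*$ and all $\lambda,\lambda'\in\Lambda^*$, this gives case (ii) of Assumption~\ref{as:aligned} for $n\ge2$. The case $n=1$ is covered by Part 1. If $\Sigma^*e=0$, then \eqref{eq:total} shows that the common value is zero, which gives Assumption~\ref{as:hidden}. \qed

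\section{Missing Proofs in Section~\ref{sec:single}}\label{app:single}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Fix a reference rate $\rho\in[\rho_0,1]$. Assumption~\ref{as:aligned} holds since $n=1$, so \eqref{eq:upper} holds.

We claim that Assumption~\ref{as:hidden} holds for usable pairs. Only the case $\lambda^-<\lambda^+$ and $\Sigma^*=0$ needs an argument. Let $j$ be tight at both endpoints, with $\Sigma_j>0$. Take a pair $j'$ with the same request and $x^*_{j'}>0$. It is also tight at both endpoints, so $(R_j,\bC_j)=(R_{j'},\bC_{j'})$. By \eqref{eq:total}, $\Sigma_{j'}=0$. For any $w$, moving weight from $j$ to $j'$ preserves feasibility and reward, and lowers $q\cdot x$. So $j$ is not usable.

Appendix~\ref{app:lower} used Assumption~\ref{as:hidden} only in \eqref{eq:silent}, for the pair $j_t$. By Lemma~\ref{lem:alg}, at most $U$ rounds have an unusable pair. Thus \eqref{eq:H} holds with an extra term $KU$, and \eqref{eq:lower} follows as before.

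Consequently $\ON-\Rew\le K$ for all $T$ and all budget rates in $(0,1]$ within $\delta_0$ of $\rho$. Finitely many such neighborhoods cover $[\rho_0,1]$, which proves the uniform bound. For the expansion, take $z=0$ and note that $g=(\lambda^+-\lambda^-)\sqrt{\Sigma^*/(2\pi)}$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:worst}}\label{app:worst}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Take $z=0$. Lemmas~\ref{lem:decomp} and~\ref{lem:alg} need neither assumption, and they give
\[
\FL-\Rew=\E H+\E X\le K\,\E|S|+K\le K\sqrt T.
\]
Now suppose that Assumption~\ref{as:aligned} holds. Then so do \eqref{eq:upper} and \eqref{eq:algqv}, and Lemma~\ref{lem:clt} gives $\E\max_i(Z_{2T})_i\le g\sqrt T+K$.

Let $y=(\lambda,\mu)\in\cY$ lie in class $i$, and put $e=\lambda-\lambda^i$. By \eqref{eq:total}, the requests contribute nothing to $(y-y^i)\cdot S$. Also $\sum_jx_je^\top\Sigma_je$ vanishes at $x^*$, and hence on all of $F^\circ$. Therefore
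\[
\E\big((y-y^i)\cdot S\big)^2=\E\sum_jN_j\,e^\top\Sigma_je\le K\,\E\dist(N,TF^\circ)\le K\sqrt T.
\]
Replacing each vertex by its representative thus changes $\E H$ by at most $KT^{1/4}$. So $\Rew\ge\FL-g\sqrt T-KT^{1/4}$, and \eqref{eq:upper} completes the proof.
\end{proof}

\end{document}
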